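# The Least Gyroscopic Force of a Lossless Negative Imaginary System and the Price of a Minimal Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong the gyroscopic forces inside an undamped structure must be if it is to have a prescribed non-symmetric transfer matrix. The question is answered for lossless negative imaginary matrices $G(s)$ such that $s^2G(s)$ has a nonsingular limit at infinity, with poles at zero allowed. First, the least mass-normalized gyroscopic strength $\gamma_*$, taken over structures of all orders, is characterized by a state-space matrix inequality whose solutions give optimal structures. Second, some structure of minimal order is shown to have strength at most $c\gamma_*\sqrt{1+\gamma_*/\nu}$, where $\nu$ is the lowest antiresonance frequency and $c$ is an absolute constant. Third, a family of two-ports of degree six shows that this bound is sharp up to the constant for all positive $\gamma_*$ and $\nu$. Hence modes that cannot be seen from the ports can reduce the required gyroscopic force by an arbitrarily large factor.

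## I. INTRODUCTION

An undamped structure with colocated force actuators and position sensors obeys
$$M\ddot q+\Gamma\dot q+Kq=Hu,\qquad y=H^Tq,\tag{1}$$
where $M>0$, $\Gamma=-\Gamma^T$ and $K\ge0$. Its transfer matrix is lossless negative imaginary. The matrix $\Gamma$ describes rotors, Coriolis forces or magnetic fields, and without it the transfer matrix is symmetric.

Lossless negative imaginary systems were introduced in [1], realized by algebraic methods in [2], and extended to the non-proper case in [3]. Liu and Chen [4] studied their partial-fraction expansion and gave a state-space lemma that admits poles at zero. They showed that the coefficient of $1/s$ in the expansion is skew-symmetric. Such a term reveals that $\Gamma\ne0$, and it is natural to ask how large it forces $\Gamma$ to be.

Network theory has treated the *rank* of the non-reciprocal part. Anderson [5] proved that a lossless positive real matrix can be synthesized with the fewest gyrators and the fewest reactive elements at once, so additional states never save a gyrator. Concerning *size*, a lower bound for static networks with non-reciprocal bonds appears in [6]. We know of no earlier determination of the least size of $\Gamma$ compatible with a transfer matrix.

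We measure size by the rate $\|M^{-1/2}\Gamma M^{-1/2}\|$, and we consider all transfer matrices of (1) with $H$ of full column rank. Let $\gamma_*$ be the least rate over all realizations (1), and let $\gamma_{\rm mo}$ be the least rate over those of minimal order. Theorem 1 determines $\gamma_*$ by adding one unknown, the kinetic energy, to the lemma of [4]. Theorems 2 and 3 show that size behaves differently from rank: the worst possible ratio $\gamma_{\rm mo}/\gamma_*$ has the exact order $\sqrt{1+\gamma_*/\nu}$. The upper bound does not depend on the degree or on the number of ports.

Section II collects definitions and tools. Section III proves the state-space lemma. Section IV compares minimal and non-minimal realizations, and Section V concludes.

*Notation:* $|x|$ is the Euclidean norm, $\|X\|$ is the spectral norm, and $[X,Y]=XY-YX$. Re and Im are taken entrywise, and $\deg$ is the McMillan degree. For a symmetric $\Omega$, $1_{\mathcal I}(\Omega)$ is its spectral projection for the set $\mathcal I$. Projections are orthogonal. We write $J_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

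## II. PRELIMINARY RESULTS

### A. Partial-fraction expansion and skew realizations

**Definition 1** ([3], [4]). A strictly proper real-rational $m\times m$ matrix $G(s)$ is *lossless negative imaginary* if

1. it has no poles in $\mathrm{Re}[s]>0$;
2. $G(j\omega)=G^*(j\omega)$ whenever $\omega>0$ and $j\omega$ is not a pole;
3. each pole $j\omega_i$ with $\omega_i>0$ is simple, and the residue $R_i$ of $jG(s)$ there is positive semidefinite Hermitian;
4. $C_2=\lim_{s\to0}s^2G(s)$ exists and is positive semidefinite.

We write $G\in\mathcal G$ if, in addition, $\lim_{s\to\infty}s^2G(s)$ exists and is nonsingular.

Condition 2 gives $G(s)=G^T(-s)$. Hence all poles are imaginary, and
$$G(s)=\frac{C_2}{s^2}+\frac{C_1}{s}+\sum_i\frac{2\omega_i\,\mathrm{Re}R_i+2s\,\mathrm{Im}R_i}{s^2+\omega_i^2}.\tag{2}$$

**Remark 1.** The terms $s\,\mathrm{Im}R_i$ are absent from the expansion in [4], where the residue at $-j\omega_i$ is formed with $R_i^*$ in place of $\bar R_i$. They vanish for symmetric $G$, but not in general.

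**Example 1.** The matrix
$$G(s)=-\frac{J_2}{2s}+\frac{2(I+sJ_2)}{3(s^2+1)}+\frac{2I-sJ_2}{6(s^2+4)}$$
belongs to $\mathcal G$. Its residues $R_1=(I+jJ_2)/3$ and $R_2=(I-jJ_2)/12$ are not real.

A *skew realization* of $G$ is a real pair $(S,L)$ with
$$S=-S^T,\qquad sG(s)=L^T(sI-S)^{-1}L .$$
The next lemma is a form of the classical realization theory of lossless positive real matrices [7].

**Lemma 1.** $G\in\mathcal G$ if and only if $G$ has a skew realization with $L$ of full column rank. It then has a controllable one, $(S,L)$, which is a minimal realization of $sG(s)$. For any other skew realization $(\hat S,\hat L)$ there is a matrix $U$ with
$$U^TU=I,\qquad \hat SU=US,\qquad \hat L=UL .$$

*Proof.* Let $G\in\mathcal G$. Since $sG(s)$ vanishes at infinity, (2) gives
$$sG(s)=\frac{C_2}{s}+\sum_i\frac{2\omega_is\,\mathrm{Re}R_i-2\omega_i^2\,\mathrm{Im}R_i}{s^2+\omega_i^2}.$$
The first term is realized by $(0,C_2^{1/2})$. If $2\omega_iR_i=\Phi_i^*\Phi_i$, the $i$th summand is realized by
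$$S_i=\omega_i\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad L_i=\begin{pmatrix}\mathrm{Re}\,\Phi_i\\ \mathrm{Im}\,\Phi_i\end{pmatrix}.$$
Take the direct sum. Conversely, the spectral theorem for $S$ gives the four conditions of Definition 1. In both directions, $\lim_{s\to\infty}s^2G(s)=L^TL$.

Restricting to the controllable subspace gives a controllable skew realization, which is also observable because $S^T=-S$. The Gram matrices $(S^kL)^TS^lL=(-1)^kL^TS^{k+l}L$ depend only on $G$. Hence $S^kL\mapsto\hat S^k\hat L$ defines the isometry $U$. ∎

### B. Mechanical realizations

**Definition 2.** A *mechanical realization* of $G$ of *order* $N$ consists of real $N\times N$ matrices $M>0$, $\Gamma=-\Gamma^T$, $K\ge0$ and a real $N\times m$ matrix $H$ such that
$$G(s)=H^T(s^2M+s\Gamma+K)^{-1}H .$$
Its *rate* is $\|M^{-1/2}\Gamma M^{-1/2}\|$. It has *minimal order* if $2N=\deg G$. The infimum of the rate over all mechanical realizations is $\gamma_*(G)$. The infimum over those of minimal order is $\gamma_{\rm mo}(G)$.

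The rate is at most $\gamma$ exactly when $\gamma M+j\Gamma\ge0$. It is invariant under changes of coordinates, so we may assume $M=I$. A Schur complement then shows that
$$\hat S=\begin{pmatrix}-\Gamma&-K^{1/2}\\K^{1/2}&0\end{pmatrix},\qquad \hat L=\begin{pmatrix}H\\0\end{pmatrix}\tag{3}$$
is a skew realization. Thus every system (1) with $H$ of full column rank has its transfer matrix in $\mathcal G$.

**Remark 2.** For point masses in a frame turning at angular speed $w$, the Coriolis forces have rate at most $2w$, and linear constraints do not increase the rate. So $\gamma_*/2$ is a lower bound on $w$ that can be inferred from the transfer matrix alone.

Dampers cannot lower $\gamma_*$. Suppose that $\Gamma$ is replaced by $\Gamma+D$ with $D\ge0$, and that the resulting $G$ is lossless. The response $q(j\omega)$ of the coordinates satisfies $2\omega q^*Dq=j[G-G^*]=0$. Hence $Dq=0$, and $D$ can be deleted.

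The next lemma removes poles at zero by attaching springs to the ports.

**Lemma 2.** Let $G\in\mathcal G$ have a mechanical realization, let $t>0$, and put $G_t=G(I+tG)^{-1}$.

1. If $G$ has no pole at zero, each mechanical realization can be replaced by one with $K>0$ and no larger order or rate.
2. $G_t$ belongs to $\mathcal G$, has no pole at zero, and has the same degree as $G$.
3. $G$ has a mechanical realization of order at most $N$ and rate at most $\gamma$ if and only if $G_t$ has one.

*Proof.* Take $M=I$. If $\ker K\cap\ker H^T$ contains a unit vector, use it as the last vector of an orthonormal basis. Then
$$\Gamma=\begin{pmatrix}\Gamma_1&g\\-g^T&0\end{pmatrix},\qquad K=\begin{pmatrix}K_1&0\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}H_1\\0\end{pmatrix}.$$
A Schur complement shows that $(I,\Gamma_1,K_1+gg^T,H_1)$ also realizes $G$; this is Routh's elimination of a cyclic coordinate. Repeating the step, we may assume that $K_t=K+tHH^T>0$.

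Now $(I,\Gamma,K_t,H)$ realizes $G_t$, and static feedback preserves the degree. This proves statement 2 and one direction of statement 3. By Schur complements, $K\ge0$ gives
$$tG_t(0)=tH^TK_t^{-1}H\le I,$$
and the inequality is strict exactly when $K>0$. If $G(0)$ is finite, the identity $(I+tG)(I-tG_t)=I$ makes it strict. This proves statement 1.

Finally, let $(I,\Gamma',K',H')$ realize $G_t$. By statement 1 we may take $K'>0$. Then $tG_t(0)\le I$ gives $K'-tH'H'^T\ge0$, and this stiffness matrix yields a realization of $G$. ∎

**Definition 3.** The *lowest antiresonance* $\nu(G)$ of $G\in\mathcal G$ is the least modulus of a finite pole of $G^{-1}$. If there is no such pole, $\nu(G)=\infty$.

**Definition 4.** Let $S$ be skew-symmetric and nonsingular. A subspace $\mathcal V$ of half the dimension is *Lagrangian* if $x^TS^{-1}x'=0$ for all $x,x'\in\mathcal V$. Its *rate* is the maximum of $|x^TSx'|$ over unit vectors $x,x'\in\mathcal V$. A *model* of $G$ is a triple $(S,L,\mathcal V)$, where $(S,L)$ is a skew realization with $S$ nonsingular and $\mathcal V\supset\operatorname{ran}L$ is Lagrangian. The rate of the model is that of $\mathcal V$.

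**Lemma 3.** $G$ has a mechanical realization with $K>0$, order $N$ and rate $\gamma$ if and only if it has a model of dimension $2N$ and rate $\gamma$. In a model, the projection $\Pi$ onto $\mathcal V$ and $\Pi^\perp=I-\Pi$ satisfy
$$\Pi S\Pi=S\Pi+\Pi S-S=S-S\Pi^\perp-\Pi^\perp S.\tag{4}$$

*Proof.* (Necessity) In (3), $\hat S^{-1}(v,0)=(0,-K^{-1/2}v)$. So the vectors $(v,0)$ form a Lagrangian subspace of rate $\|\Gamma\|$.

(Sufficiency) We have $\mathcal V^\perp=S^{-1}\mathcal V$. Hence $\Pi^\perp S\Pi^\perp=0$, which is equivalent to (4). In orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$,
$$S=\begin{pmatrix}-\Gamma&-F^T\\F&0\end{pmatrix},\qquad L=\begin{pmatrix}H\\0\end{pmatrix},$$
with $F$ nonsingular. Take $M=I$ and $K=F^TF$. ∎

### C. Almost commuting matrices

This subsection is used only in Section IV. Given a symmetric $\Omega$, a matrix $Y$ has *bandwidth* at most $p$ if $1_{\{\alpha\}}(\Omega)\,Y\,1_{\{\beta\}}(\Omega)=0$ whenever $|\alpha-\beta|>p$.

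**Lemma 4.** If $Y$ has bandwidth at most $p>0$, then $\|[\Omega,Y]\|\le p\|Y\|$. If also $\Omega\ge10pI$, then
$$\|\Omega^{\pm1/2}Y\Omega^{\mp1/2}-Y\|\le0.06\|Y\|.$$

*Proof.* Bernstein's inequality [8] states that a finite sum $g(t)=\sum c_ke^{j\alpha_kt}$ with $\alpha_k\in[-p,p]$ satisfies $\sup|g'|\le p\sup|g|$ on the real line. Applying it to $v^*e^{jt\Omega}Ye^{-jt\Omega}w$ gives the first claim.

Relative to $\log\Omega$, the matrix $Y$ and its iterated commutators with $\log\Omega$ have bandwidth at most $0.1$. Expanding $\Omega^{\pm1/2}Y\Omega^{\mp1/2}$ in these commutators gives the bound $(e^{0.05}-1)\|Y\|$. ∎

Let $J$ be real with $J^T=-J=J^{-1}$. A *conjugation* is a real symmetric $\Sigma$ with $\Sigma^2=I$ and $\Sigma J=-J\Sigma$. Its fixed space has half the dimension, and $r^TJr'=0$ on that space. We shall use the following form of Takagi's factorization.

**(T)** If $X$ is real symmetric and anticommutes with $J$, then $r^TXr\ge0$ on the fixed space of some conjugation.

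Indeed, take $\operatorname{sign}X$ on $\operatorname{ran}X$ and any conjugation on the $J$-invariant space $\ker X$. The next lemma gives up part of this inequality in exchange for a small bandwidth.

**Lemma 5.** There is an absolute constant $\ell\ge1$ with the following property. Let $\Omega$ and $X$ be real symmetric, let $\beta>0$, and suppose that
$$\Omega J=J\Omega,\qquad XJ=-JX,\qquad \|X\|\le1,\qquad \|[\Omega,X]\|\le\beta .$$
Then there is a conjugation of bandwidth at most $\ell\beta$ on whose fixed space $r^TXr\ge-\frac34|r|^2$.

*Proof.* By scaling $\Omega$, it suffices to obtain bandwidth $16$ for one small absolute value of $\beta$. Below, $o(1)$ denotes a quantity whose norm is bounded by a function of $\beta$ alone that tends to zero with $\beta$.

*Step 1: banding.* Fix an even probability density $k$ with finite first moment whose Fourier transform vanishes outside $[-1,1]$. A multiple of $(\sin(t/4)/t)^4$ will do. Put
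$$X_1=\int k(t)\,e^{jt\Omega}Xe^{-jt\Omega}\,dt .$$
Then $X_1$ is real symmetric, anticommutes with $J$ and has bandwidth at most $1$. Moreover $\|X_1\|\le1$, $\|[\Omega,X_1]\|\le\beta$ and $X-X_1=o(1)$.

*Step 2: one cut.* We construct a real projection $E$, commuting with $J$, such that
$$1_{[3,\infty)}(\Omega)\le E\le1_{(-3,\infty)}(\Omega),\qquad \|EX_1(I-E)\|\le0.6+o(1).\tag{5}$$
Fix three continuous functions:

- $f$ is odd, $|f|\le0.1$, and $f=0.1$ on $[\frac12,\infty)$;
- $0\le\chi\le1$, $\chi=1$ on $[-2,2]$, and $\chi=0$ outside $(-3,3)$;
- $0\le\psi\le1$, $\psi=0$ on $(-\infty,\frac12]$, and $\psi=1$ on $[1,\infty)$.

Put $\psi_\pm=\psi(\pm\Omega)$ and
$$Y=\chi(\Omega)X_1\chi(\Omega),\qquad F=f(\Omega)+\tau I,\qquad Z=F+jY,$$
where $\tau\in[-0.05,0.05]$ is chosen to make $Z$ nonsingular. Let $Z=U|Z|$ be the polar decomposition. Since $\|Z\|\le1.2$, we have $\||Z|-0.6I\|\le0.6$.

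We have $Z^T=Z$ and $JZJ^T=Z^*$. Uniqueness of the polar factor gives $U^T=U$ and $JUJ^T=U^*$. So $U_r=(U+U^*)/2$ is real symmetric and commutes with $J$. Let $E=1_{(0,1]}(U_r)$.

The spectral subspaces $\Omega\ge3$ and $\Omega\le-3$ reduce $Z$. On them $Z$ is a positive and a negative scalar, respectively. This gives the first part of (5). Since $E$ commutes with $U$ and $\|Z-0.6U\|\le0.6$, the identity $Y=(Z-Z^*)/(2j)$ gives
$$\|EY(I-E)\|\le0.6.\tag{6}$$

It remains to replace $Y$ by $X_1$. The matrix $Y$ acts in the spectral subspace $|\Omega|<3$, and $\|[\Omega,Y]\|\le\beta$. Polynomial approximation on $[-3,3]$ therefore gives $[F,Y]=o(1)$ and $[\psi_\pm,Y]=o(1)$. It follows that
$$[U,Z^*Z]=(ZZ^*-Z^*Z)U=o(1),\qquad[\psi_\pm,Z^*Z]=o(1).$$
Polynomial approximation of the square root gives $[U,|Z|]=o(1)$ and $[\psi_\pm,|Z|]=o(1)$. In particular, $F=(Z+Z^*)/2=U_r|Z|+o(1)$.

Put $D=(I-E)\psi_+$ and $Q=-U_r(I-E)$, so that $0\le Q\le I$. We have $F\psi_+=a\psi_+$ with $a\ge0.05$. Hence $aD=-QD|Z|+o(1)$, that is,
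$$(aI+0.6Q)D=QD(0.6I-|Z|)+o(1).$$
Since $\|(aI+0.6Q)^{-1}Q\|\le1/0.65$, we obtain $\|D\|\le\frac{12}{13}\|D\|+o(1)$. Thus $(I-E)\psi_+=o(1)$. The same argument with $Q=U_rE$ gives $E\psi_-=o(1)$.

Because $X_1$ has bandwidth at most $1$,
$$X_1-Y=\psi_+(X_1-Y)\psi_++\psi_-(X_1-Y)\psi_- .$$
Hence $E(X_1-Y)(I-E)=o(1)$, and (5) follows from (6).

*Step 3: many cuts.* Apply Step 2 to $\Omega-10iI$ for each integer $i$. This gives a decreasing family of projections $E_i$. The projections $D_i=E_i-E_{i+1}$ commute with $J$ and sum to $I$. The range of $D_i$ lies in the spectral subspace for $(10i-3,10i+13)$, so $D_iX_1D_l=0$ when $|i-l|\ge2$. With $X_2=\sum_iD_iX_1D_i$, we get
$$X_1-X_2=\sum_i\big[E_iX_1(I-E_i)+(I-E_i)X_1E_i\big].$$
The $i$th summand has norm at most $0.6+o(1)$ and acts in the spectral subspace for $(10i-4,10i+4)$. These subspaces are mutually orthogonal. Therefore $\|X-X_2\|\le\frac34$ once $\beta$ is small enough.

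Apply (T) to $X_2$ on the range of each $D_i$. The direct sum of the resulting conjugations has bandwidth at most $16$ and satisfies the required inequality. ∎

**Remark 3.** Lemma 5 is a weak form, with symmetries, of Lin's theorem on almost commuting matrices [9]. The optimal estimate in that theorem is due to Kachkovskiy and Safarov [10], and versions with symmetries are proved in [11], [12]. The use of a polar factor goes back to Friis and Rørdam [13], and banding and cutting go back to Davidson [14] and Hastings [15]. We included a proof because we need the symmetries together with uniformity in $\|\Omega\|$.

## III. A GYROSCOPIC LOSSLESS NEGATIVE IMAGINARY LEMMA IN STATE-SPACE CONDITIONS

The transfer matrix determines the total energy of a reachable state, but not how much of that energy is kinetic. This section shows that the kinetic part is the only unknown needed.

**Lemma 6.** Let $(S,L)$ be a controllable skew realization of $G\in\mathcal G$, and let $\gamma\ge0$. Then $G$ has a mechanical realization of order at most $N$ and rate at most $\gamma$ if and only if there is a real symmetric $T$ with $\operatorname{rank}T\le N$ and
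$$0\le T\le I,\qquad TL=L,\qquad \gamma T+j(S-ST-TS)\ge0.\tag{7}$$

*Proof.* (Necessity) Form (3) and let $\Pi=\operatorname{diag}(I,0)$. Then
$$\hat S-\hat S\Pi-\Pi\hat S=\operatorname{diag}(\Gamma,0),$$
so $\Pi$ satisfies (7) for the pair $(\hat S,\hat L)$. The isometry $U$ of Lemma 1 satisfies $\hat SU=US$ and, by transposition, $U^T\hat S=SU^T$. Hence $T=U^T\Pi U$ satisfies (7) and has rank at most $N$.

(Sufficiency) Put
$$M=T,\qquad\Gamma=S-ST-TS,\qquad K=S^T(I-T)S,\qquad H=L.\tag{8}$$
Multiplying out shows that
$$s^2M+s\Gamma+K=\big(sT+S(I-T)\big)(sI-S).$$
Since $TL=L$, it follows that
$$(s^2M+s\Gamma+K)(sI-S)^{-1}L=sL.\tag{9}$$

The matrix $M$ may be singular. If $x$ is real and $Tx=0$, then $x^T(\gamma T+j\Gamma)x=0$, so semidefiniteness gives $\Gamma x=0$. But $\Gamma x=(I-T)Sx$, and hence $Kx=0$. Also $L^Tx=L^TTx=0$.

Thus $M$, $\Gamma$, $K$ and $H^T$ all vanish on $\ker T$. Restrict them to $\operatorname{ran}T$. The result has $M>0$, order $\operatorname{rank}T$ and rate at most $\gamma$. By (9), its transfer matrix is $s^{-1}L^T(sI-S)^{-1}L=G(s)$. ∎

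**Theorem 1.** Let $(A,B,C)$ be a minimal state-space realization of $G\in\mathcal G$, and let $\gamma\ge0$. Then $G$ has a mechanical realization of rate at most $\gamma$ if and only if there are real symmetric $P$ and $Y$ such that
$$\begin{gathered}PA+A^TP=0,\qquad PB=YB=A^TC^T,\qquad0\le Y\le P,\\ \gamma Y+j(PA+A^TY-YA)\ge0.\end{gathered}\tag{10}$$
The order can be taken at most $N$ if and only if (10) has a solution with $\operatorname{rank}Y\le N$.

*Proof.* We have $CB=0$, so $(A,B,CA)$ is a controllable realization of $sG(s)$. It maps onto the minimal realization of Lemma 1. That is, some $\Psi$ of full row rank satisfies $\Psi A=S\Psi$, $\Psi B=L$ and $L^T\Psi=CA$. Then $P=\Psi^T\Psi$ solves
$$PA+A^TP=0,\qquad PB=A^TC^T,$$
which are the equations for $P$ in [4, Theorem 1].

Every solution $P\ge0$ of these equations arises in this way. Indeed, write $P=\Psi^T\Psi$ with $\Psi$ of full row rank. The first equation makes $\ker P$ invariant under $A$, and gives $\Psi A=S\Psi$ with $S$ skew-symmetric. The second shows that $(S,\Psi B)$ is a controllable skew realization.

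For such a $P$, the formula $Y=\Psi^TT\Psi$ is a rank-preserving bijection between $0\le T\le I$ and $0\le Y\le P$. Under it, $YB=PB$ is equivalent to $TL=L$, and
$$\Psi^T(S-ST-TS)\Psi=PA+A^TY-YA .$$
So (10) is equivalent to (7), and Lemma 6 applies. ∎

For fixed $\gamma$, (10) is a linear matrix inequality. Hence $\gamma_*$ can be found by bisection, and (8) constructs the structure.

**Corollary 1.** Let $G\in\mathcal G$ be $m\times m$. Then $\deg G=2n$ is even and $\nu(G)>0$. Realizations of minimal order $n$ exist, and one of them attains $\gamma_{\rm mo}(G)$. The value $\gamma_*(G)$ is attained at some order at most $2n-m$.

*Proof.* The matrix $T=I$ solves (7) with $\gamma=\|S\|$, so $G$ has a mechanical realization. By Lemma 2, $G_t$ has one with $K>0$, so $G_t(0)>0$. Therefore $G^{-1}=G_t^{-1}-tI$ is finite at zero, and $\nu(G)>0$.

For the remaining claims, Lemma 2 allows us to assume that $G$ has no pole at zero. A controllable skew realization then has $S$ nonsingular and $L^TS^{-1}L=0$. It follows that
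$$G(s)=L^TS^{-1}(sI-S)^{-1}L,$$
and this realization is minimal. So $\deg G$ is the size of $S$, which is even. Extending $\operatorname{ran}L$ to a Lagrangian subspace gives order $n$ by Lemma 3. Both infima are attained, because (7) and the rank bound are closed conditions and $0\le T\le I$ is a compact set.

Finally, take a realization of rate $\gamma_*$ with $K>0$. In the necessity proof of Lemma 6 we have $TS^{-1}L=U^T\Pi\hat S^{-1}\hat L=0$. Hence $\operatorname{rank}T\le2n-m$. ∎

**Example 2.** The matrix of Example 1 has degree six, and $G^{-1}(s)=s^2I+2s(sI-J_2)^{-1}$. It is realized with order four and rate $1$ by
$$M=I,\quad\Gamma=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad K=\begin{pmatrix}I&J_2\\-J_2&I\end{pmatrix},\quad H=\begin{pmatrix}I\\0\end{pmatrix}.$$
The proof of Theorem 3 shows that this rate is optimal, and that order three requires rate $\sqrt2$.

## IV. RELATIONSHIP BETWEEN MINIMAL AND NON-MINIMAL REALIZATIONS

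We now remove the invisible modes from a realization while controlling the rate. For a model $(S,L,\mathcal V)$, write $S=J\Omega$ with $\Omega=(S^TS)^{1/2}$. Then $J^T=-J=J^{-1}$ and $J\Omega=\Omega J$. A subspace is *hidden* if it is $S$-invariant and orthogonal to $\operatorname{ran}L$. A hidden subspace and its orthogonal complement are invariant under $J$ and $\Omega$.

The first lemma is a quantitative version of linear symplectic reduction.

**Lemma 7.** Let a model have rate at most $\rho$, and let $\mathcal H_1$ be hidden. Let $\mathcal V_1$ be Lagrangian for $S|_{\mathcal H_1}$, with rate $\rho_1$. Suppose that $|\Pi^\perp x|\ge\eta|x|$ on $\mathcal V_1$, where $0<\eta\le1$. Then the restriction of $(S,L)$ to $\mathcal H_0=\mathcal H_1^\perp$ carries a model whose rate is at most each of
$$\rho+\frac{\rho+\rho_1}{\eta^2}\qquad\text{and}\qquad\frac{3\rho+2\|S|_{\mathcal H_1}\|}{\eta}.\tag{11}$$

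*Proof.* Write $x=x_0+x_1$ according to $\mathcal H_0\oplus\mathcal H_1$, and put
$$\mathcal W=\{x\in\mathcal V:x_1\in\mathcal V_1\},\qquad\mathcal V_0=\{x_0:x\in\mathcal W\}.$$
For $x\in\mathcal W$ we have $\Pi^\perp x_1=-\Pi^\perp x_0$, so $|x_1|\le|x_0|/\eta$. Thus $x\mapsto x_0$ is injective on $\mathcal W$, and
$$\dim\mathcal V_0\ge\dim\mathcal V-\tfrac12\dim\mathcal H_1=\tfrac12\dim\mathcal H_0 .$$
For $x,x'\in\mathcal W$,
$$x_0^TS^{-1}x_0'=x^TS^{-1}x'-x_1^TS^{-1}x_1'=0 .$$
So $\mathcal V_0$ is Lagrangian, and it contains $\operatorname{ran}L$.

The first bound follows from $x_0^TSx_0'=x^TSx'-x_1^TSx_1'$ and $|x|^2\le(1+\eta^{-2})|x_0|^2$.

For the second, put $\Delta=\Pi S\Pi$, so that $\|\Delta\|\le\rho$. By (4),
$$\begin{aligned}x_0^TSx_0'&=x_0^T\Delta x'+x_1^T\Delta x_0'+x_1^T(\Delta-S)x_1'\\&=x_0^T\Delta x'+x_1^T\Delta x_0'+x_1^TS\Pi^\perp x_0'+x_0^T\Pi^\perp Sx_1'.\end{aligned}$$
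Now use $|x'|\le2|x_0'|/\eta$, $|x_1|\le|x_0|/\eta$ and $|x_1'|\le|x_0'|/\eta$. ∎

The next three lemmas raise the slowest hidden frequencies, remove the fast hidden modes, and remove the remaining ones.

**Lemma 8.** Let $G$ have a model of rate at most $\gamma$ and no poles in $|s|\le\mu$, where $\mu>0$. Then $G$ has a model with $\Omega\ge\mu I$ and rate at most $\gamma+\mu$.

*Proof.* Using functions of $\Omega$, put
$$\Omega'=\max(\Omega,\mu),\qquad\Theta=(\Omega'\Omega^{-1})^{1/2}\ge I,\qquad S'=J\Omega',\qquad\mathcal V'=\Theta\mathcal V .$$
On the controllable subspace, the eigenvalues of $S$ are poles of $sG(s)$. Hence $S'=S$ and $\Theta=I$ there. Moreover $\Theta S'^{-1}\Theta=S^{-1}$. So $(S',L,\mathcal V')$ is a model of $G$. Finally,
$$S'=\Theta^{-1}S\Theta^{-1}+J(\Omega'-\Omega^2\Omega'^{-1}).$$
The first term contributes at most $\gamma$ to the rate of $\mathcal V'$, and the second has norm at most $\mu$. ∎

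**Lemma 9.** Let a model have rate at most $2\gamma$, where $\gamma>0$, and put $p=4\ell\gamma$. If $\mathcal H_1$ is hidden and $\Omega\ge10pI$ on $\mathcal H_1$, then $\mathcal H_1^\perp$ carries a model of rate at most $26p$.

*Proof.* We work in $\mathcal H_1$. Let $X$ be the compression of $I-2\Pi$ to $\mathcal H_1$. Then $\|X\|\le1$, and (4) gives $\|XS+SX\|\le4\gamma$. The same bounds hold for
$$X_c=\tfrac12(X+JXJ^T),\qquad X_a=\tfrac12(X-JXJ^T),$$
which respectively commute and anticommute with $J$. Hence
$$\|\Omega X_c+X_c\Omega\|\le4\gamma,\qquad\|[\Omega,X_a]\|\le4\gamma .$$
Testing the first inequality on eigenvectors of $X_c$ gives $\|X_c\|\le2\gamma/(10p)\le0.05$.

Lemma 5 gives a conjugation $\Sigma$ of bandwidth at most $p$, with $r^TX_ar\ge-\frac34|r|^2$ on its fixed space $\mathcal R$. Put $\mathcal V_1=\Omega^{1/2}\mathcal R$. This subspace is Lagrangian because $\Omega^{1/2}S^{-1}\Omega^{1/2}=-J$.

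Let $x\in\mathcal V_1$ be a unit vector. Then $\Omega^{1/2}\Sigma\Omega^{-1/2}x=x$, so Lemma 4 gives $|x-\Sigma x|\le0.06$. Thus $x$ is within $0.03$ of its projection onto $\mathcal R$, and
$$x^TXx\ge-0.75-0.06-0.05>-\tfrac78 .$$
Therefore $|\Pi^\perp x|^2=\frac12(1+x^TXx)\ge\frac1{16}$, and we may take $\eta=\frac14$.

To bound the rate of $\mathcal V_1$, put $D=[\Omega,\Sigma]$. By Lemma 4, $\|D\|\le p$, and $D$ has bandwidth at most $p$. For $x=\Omega^{1/2}r$ and $x'=\Omega^{1/2}r'$ with $r,r'\in\mathcal R$,
$$\begin{aligned}x^TSx'&=r^TJ\Omega^2r'=\tfrac12r^TJ[\Omega^2,\Sigma]r'\\&=\tfrac12x^TJ\big(\Omega^{1/2}D\Omega^{-1/2}+\Omega^{-1/2}D\Omega^{1/2}\big)x'.\end{aligned}$$
Lemma 4 gives $\rho_1\le1.06p$. The first bound in (11) is then at most $34\gamma+17p\le26p$. ∎

**Lemma 10.** Let a model have rate at most $\rho$ and satisfy $\Omega\ge\mu I>0$. Let $\mathcal H_1$ be hidden, with $\Omega\le\lambda I$ on $\mathcal H_1$, where $\lambda\ge\mu$. Then $\mathcal H_1^\perp$ carries a model of rate at most $(3\rho+2\lambda)\sqrt{2\lambda/\mu}$.

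*Proof.* Let $\tilde\Pi$ be the projection onto $\Omega^{-1/2}\mathcal V$. The matrix $J$ maps this subspace onto its orthogonal complement, so $I-2\tilde\Pi$ anticommutes with $J$. Apply (T) to the compression of $I-2\tilde\Pi$ to $\mathcal H_1$. On the resulting fixed space $\mathcal R$ we have $|(I-\tilde\Pi)r|^2\ge|r|^2/2$.

The subspace $\mathcal V_1=\Omega^{1/2}\mathcal R$ is Lagrangian in $\mathcal H_1$. For $x=\Omega^{1/2}r\in\mathcal V_1$,
$$|\Pi^\perp x|=\min_{z\in\Omega^{-1/2}\mathcal V}|\Omega^{1/2}(r-z)|\ge\sqrt{\mu/2}\,|r|\ge\sqrt{\mu/(2\lambda)}\,|x|.$$
The second bound in (11) gives the result. ∎

**Theorem 2.** There is an absolute constant $c$ such that every $G\in\mathcal G$, of any size and degree, satisfies
$$\gamma_*(G)\le\gamma_{\rm mo}(G)\le c\,\gamma_*(G)\sqrt{1+\frac{\gamma_*(G)}{\nu(G)}}.\tag{12}$$

*Proof.* The first inequality is immediate. Let $\gamma>\gamma_*(G)$, and put $\mu=\min(\gamma,\nu(G)/2)$ and $p=4\ell\gamma$.

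The matrix $G^{-1}$ is bounded on $|s|\le\mu$. So for large $t$, $G_t=(G^{-1}+tI)^{-1}$ has no pole in that disc. By Lemmas 2, 3 and 8, $G_t$ has a model with $\Omega\ge\mu I$ and rate at most $2\gamma$.

The orthogonal complement of the controllable subspace is hidden. Split it into its spectral parts $\Omega\ge10p$ and $\Omega<10p$. Remove the first part by Lemma 9. Remove the second by Lemma 10, with $\rho=26p$ and $\lambda=10p$.

The remaining model is controllable, so its dimension is $\deg G_t=\deg G$, as in the proof of Corollary 1. Since $\gamma/\mu\le2(1+\gamma/\nu(G))$, its rate is at most
$$98p\sqrt{20p/\mu}\le5000\,\ell^{3/2}\,\gamma\sqrt{1+\gamma/\nu(G)} .$$
Lemmas 3 and 2 turn it into a realization of $G$ of minimal order and no larger rate. Let $\gamma$ decrease to $\gamma_*(G)$. ∎

The square root in (12) cannot be improved. Define
$$\phi(x)=\begin{cases}\sqrt2,&0<x\le2,\\[2pt] \dfrac{x+2}{2\sqrt x},&x\ge2.\end{cases}$$

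**Theorem 3.** For all $\gamma_0>0$ and $\nu>0$ there is a $2\times2$ matrix $G\in\mathcal G$ of degree six with $\gamma_*(G)=\gamma_0$, $\nu(G)=\nu$ and
$$\gamma_{\rm mo}(G)=\gamma_0\,\phi(\gamma_0/\nu)\ge\tfrac12\gamma_0\sqrt{1+\gamma_0/\nu}.$$

*Proof.* For $a>0$, take the controllable skew realization
$$S=\begin{pmatrix}0&-aI\\aI&\nu J_2\end{pmatrix},\qquad L=\begin{pmatrix}I\\0\end{pmatrix}.$$
It gives
$$G^{-1}(s)=s^2I+a^2s(sI-\nu J_2)^{-1}.\tag{13}$$
The pole at infinity has degree four, and the poles $\pm j\nu$ have total degree two. So $\deg G=6$ and $\nu(G)=\nu$.

In (7), the condition $TL=L$ forces $T=\operatorname{diag}(I,T_2)$. Since $J_2T_2+T_2J_2=(\operatorname{tr}T_2)J_2$, the remaining conditions are $0\le T_2\le I$ and
$$\begin{pmatrix}\gamma I&jaT_2\\-jaT_2&\gamma T_2+j\nu(1-\operatorname{tr}T_2)J_2\end{pmatrix}\ge0.\tag{14}$$

Minimal order means $\det T_2=0$. The lower right block of (14) then has determinant $-\nu^2(1-\operatorname{tr}T_2)^2$. So $\operatorname{tr}T_2=1$, and $T_2$ is a projection of rank one. For such $T_2$, (14) holds exactly when $\gamma\ge a$. Hence $\gamma_{\rm mo}(G)=a$.

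Now drop the rank condition. If $T_2$ solves (14), so does $J_2T_2J_2^T$, and so does their average, which is a scalar matrix. Neither $T_2=0$ nor $\gamma=0$ is feasible. We may therefore take $\gamma>0$ and $T_2=w^{-1}I$ with $w\ge1$. A Schur complement reduces (14) to
$$a^2\le\gamma^2w-\gamma\nu w|w-2| .$$
The right side is largest at $w=\max\{2,\,1+\gamma/(2\nu)\}$, where it equals $\gamma^2\phi(\gamma/\nu)^2$.

The function $\gamma\mapsto\gamma\phi(\gamma/\nu)$ is strictly increasing. So the choice $a=\gamma_0\phi(\gamma_0/\nu)$ gives $\gamma_*(G)=\gamma_0$. The inequality $4\phi(x)^2\ge1+x$ follows from the definition of $\phi$. ∎

**Remark 4.** The systems (13) have the skew-symmetric simple pole at zero identified in [4], with $C_1=-\nu a^{-2}J_2$. This pole is not the cause of the gap. By Lemma 2, $G_t$ has no pole at zero and has the same values of $\gamma_*$, $\gamma_{\rm mo}$ and $\nu$. These systems also attain the order bound $2n-m=4$ of Corollary 1.

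**Example 3.** The choice $\nu=1$, $a=\sqrt2$ in (13) gives Examples 1 and 2, with $\gamma_*=1$ and $\gamma_{\rm mo}=\sqrt2$. For $\nu=1$ and $a=510$, every realization with three coordinates has rate at least $510$. With one more coordinate, (8) with $T_2=I/51$ realizes the same transfer matrix at rate $100$. No further coordinates can improve on this.

## V. CONCLUSIONS

For lossless negative imaginary matrices with $s^2G(s)$ finite and nonsingular at infinity, the least gyroscopic rate has been characterized by a state-space matrix inequality. It is attained with at most $\deg G-m$ coordinates. Insisting on minimal order multiplies the rate by at most a constant times $\sqrt{1+\gamma_*/\nu}$, and two-ports of degree six show that this order of growth is exact. In particular, invisible modes save at most an absolute factor when $\gamma_*\le\nu$, and they can save an unbounded factor when $\gamma_*/\nu$ is large. The best constant in (12) has not been determined; Theorem 3 shows that it is at least $\sqrt2$.
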